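# How Many Efficient Winners Must Be Displaced When Selling via Social Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the sale of $K$ identical items to unit-demand buyers who hear of the sale only through invitations. A buyer who could hide her competitors must be compensated, and existing mechanisms often give her an item that belongs to a top-$K$ bidder. We ask how many such displacements are necessary.

Let $h$ be the largest number of critical parents of any buyer. We design a deterministic mechanism that is incentive compatible, individually rational and weakly budget balanced on every network. Without knowing $h$, it serves the $K-2h$ highest bidders whenever $h\le K/8$. Conversely, for $h\ge1$, any mechanism with these three properties that always serves the $K-\ell$ highest bidders has $\ell>\min\{h,K\}/7$, even if it is randomised. If buyers may never be paid, the best $\ell$ lies between $\sqrt{2hK}-3h$ and $\sqrt{2hK}$. Monetary rewards are therefore what makes the loss independent of the supply. We also show that the optimal welfare ratio is $1-\Theta(h/K)$ for $24\le h\le\sqrt K$.

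## 1 Introduction

Word of mouth lets a seller reach buyers she does not know, but those who spread the word also recruit their own competitors. A buyer who could win by keeping quiet must be offered something for speaking. The seller can offer her money or an item.

The generalised information diffusion mechanism (GIDM) of Zhao et al. [1] offers both. It sends the items down a tree towards the $K$ highest bidders, and lets a buyer on the way take an item from one of them. Its definition records these displaced bidders in sets $N_i^{out}$, but their number is not studied. In this paper, we ask how small it can be made, and whether paying rewards makes it smaller.

Both answers depend on the *critical depth* $h$, the largest number of buyers who can each, acting alone, cut one given buyer off from the seller. Say that a mechanism has *slack* $\ell$ if it always serves the $K-\ell$ highest bidders. For incentive compatible, individually rational and weakly budget balanced mechanisms, we prove the following.

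- One mechanism, which is not told $h$, has slack at most $2h$ whenever $h\le K/8$. The slack is at most $h$ if also $2h(h+1)\le K$. For $h=1$ and $K\ge8$ it gives up only the least valuable sale, whereas GIDM can displace about $\sqrt{2K}$ bidders.
- For $h\ge1$, every such mechanism has slack greater than $hK/(4K+3h)$. The optimal slack is thus $\Theta(\min\{h,K\})$.
- Without rewards, the optimal slack is $(1+o(1))\sqrt{2hK}$ when $1\le h=o(K)$.
- For $24\le h\le\sqrt K$, order $h$ displacements remain necessary in expectation even if the mechanism may choose whom to displace. In this range the optimal welfare ratio is $1-\Theta(h/K)$.

Our mechanism may leave items unsold. If the seller knows a bound $h\le K/2$ on the depth, a variant sells all items, displaces at most $2h$ bidders, and earns at least the VCG revenue among her neighbours.

The single-item problem was introduced by Li et al. [2]. Takanashi et al. [3] proved that full efficiency forces a deficit. They also showed that GIDM is not incentive compatible, even after its correction, and we use none of its claimed properties. Later multi-unit mechanisms include DNA-MU [4], its repair DNA-MU-R [5], LDM [6] and MUDAN [7]. MUDAN guarantees a $1/K$ fraction of the optimal welfare among the buyers it explores, and Fang et al. [7] show that this is tight for non-wasteful mechanisms without rewards when depth is unrestricted. Zhang et al. [8] give randomised, approximately efficient mechanisms for bounded valuations. We know of no earlier truthful, deficit-free mechanism in this model whose number of displacements is bounded in terms of $h$ alone.

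Giving up the least valuable trades to balance the budget is McAfee's idea [9]. Li, Cao and Zhao [10] adapted it to double auctions on networks. Feldman and Gonen [11] set a mediator's price by removing her clients and stepping back in the sorted list of bids, and our prices follow that pattern. The form of our payments comes from [5, 12], and our queue subroutine extends DNA-MU-R.

Section 2 sets up the model, and Section 3 examines displacement under GIDM. Section 4 defines our mechanism, which is analysed in Section 5. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 The Model

We use the model of [1]. A seller $s$ has $K$ identical items and neighbours $r_s$. Each buyer $i$ wants one item, and has a private valuation $v_i\ge0$ and a private set of neighbours $r_i$. Her action is a bid $v_i'\ge 0$ and an invitation set $r_i'\subseteq r_i$. The *participants* $V$ are the buyers reached from $s$ by a chain of invitations.

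A mechanism is defined for every finite population and sees only the participants' actions. It selects a set $W\subseteq V$ of at most $K$ winners and charges each participant $x_i\in\mathbb R$. Buyer $i$'s utility is $v_i-x_i$ if she wins and $-x_i$ otherwise.

**Definition 2.1.** A mechanism is

- *individually rational* (IR) if bidding $v_i$ gives non-negative utility, whatever $i$'s invitations and the others' actions;
- *incentive compatible* (IC) if $(v_i,r_i)$ is a dominant strategy;
- *weakly budget balanced* (WBB) if its revenue $R=\sum_i x_i$ is never negative;
- *reward-free* if $x_i\ge0$ always.

For randomised mechanisms, these conditions are required only in expectation.

**Definition 2.2.** Participant $i$ is a *critical parent* of $j\neq i$, and $j$ is a *critical child* of $i$, if every invitation chain to $j$ contains $i$. Write $\mathcal P_i$ and $\mathcal C_i$ for $i$'s critical parents and children, and let $D_i=\mathcal C_i\cup\{i\}$. The *critical depth* of an action profile is $\max_i|\mathcal P_i|$.

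The sets $D_i$ are the subtrees of the dominator tree [13]. Any two of them are nested or disjoint, and $j\in\mathcal C_i$ implies $|\mathcal P_j|>|\mathcal P_i|$. In particular, distinct buyers with equally many critical parents have disjoint sets $D_i$.

Rank the participants by bid, breaking ties by index. Let $N^{opt}$ be the top $K$, and call the members of $N^{opt}\setminus W$ *displaced*.

**Definition 2.3.** A mechanism has *slack $\ell\in\{0,\dots,K\}$ at depth $h$* if, on every profile of critical depth at most $h$, every participant ranked among the top $K-\ell$ wins with probability one.

Slack $\ell$ means that only the last $\ell$ of the top $K$ positions can be displaced. It implies at least a $1-\ell/K$ fraction of the optimal welfare.

For a set $A$ of participants, let $v^k(A)$ be its $k$-th highest bid. We set $v^k(A)=0$ if $|A|<k$ (including $k=\infty$), and $v^0(A)=\infty$. Buyer $i\notin A$ *passes the test* $(k,A)$ if fewer than $k$ members of $A$ outrank her. She passes if $v_i'>v^k(A)$ and fails if $v_i'<v^k(A)$. We write $y^+=\max\{y,0\}$.

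## 3 Displacement under GIDM

We need only the first step of GIDM. Suppose that a neighbour $i$ of the seller has fewer than $K$ critical children, and that $w_i$ members of $N^{opt}$ lie in $D_i$. GIDM removes her critical children, keeps the other members of $N^{opt}$ as winners, and reallocates the freed items efficiently. If $i\notin N^{opt}$ receives one of them, she takes the item of her lowest critical child in $N^{opt}$.

Let $K=G(G+1)/2$ with $G\ge2$. The seller has neighbours $1,\dots,G$, with positive valuations decreasing in that order. Neighbour $g$ leads to $g$ leaves, and all leaves have higher valuations than all neighbours. Removing $g$'s leaves frees $g$ items, which go to neighbours $1,\dots,g$. So every neighbour takes an item, and $G\approx\sqrt{2K}$ buyers are displaced although the critical depth is one.

The table shows the case $K=10$.

| Neighbour | Her valuation | Her leaves | Displaced by GIDM |
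|---|---|---|---|
| 1 | 4 | 20 | 20 |
| 2 | 3 | 19, 18 | 18 |
| 3 | 2 | 17, 16, 15 | 15 |
| 4 | 1 | 14, 13, 12, 11 | 11 |

GIDM obtains welfare $101$, against an optimum of $155$.

## 4 The Buy-Back Mechanism

Each mechanism below gives every participant a *purchase price* $p_i$ and a *buy-back price* $b_i$, and charges

$$
x_i=\begin{cases}p_i&\text{if } i\in W,\\ -(b_i-p_i)^+&\text{otherwise.}\end{cases}\tag{1}
$$

In effect, $i$ may buy an item at $p_i$ and then either keep it or sell it back at $b_i$. We first define a subroutine.

> **Queue$(k,m,c)$**
>
> 1. Participant $i$ *applies* if she passes both $(k,V\setminus D_i)$ and $(m,V\setminus\{i\})$.
> 2. Order the participants by the length of their shortest invitation chain, breaking ties by index. The first $c$ applicants win, or all of them if there are fewer.
> 3. Holding everything else fixed, let $o_i$ be the infimum of the bids of $i$ for which fewer than $c$ applicants precede her, with $\inf\emptyset=\infty$. Set $p_i=\max\{v^k(V\setminus D_i),o_i\}$ and $b_i=v^m(V\setminus\{i\})$.

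With $m=\infty$ the queue is reward-free, and Queue$(K,\infty,K)$ is DNA-MU-R [5].

Let $H=\lfloor K/8\rfloor$ and $k_0=\lfloor K/2\rfloor$. Define the non-decreasing function

$$
\lambda(t)=\begin{cases}t&\text{if }2t(t+1)\le K,\\2t&\text{otherwise.}\end{cases}
$$

> **Buy-Back Mechanism (BBM)**
>
> Let $V^\circ=\{j\in V:|\mathcal P_j|\le H\}$. For each participant $i$, let $h_i=\max\{|\mathcal P_j|:j\in V\setminus\mathcal C_i\}$. Call $i$ *regular* if $h_i\le H$.
>
> - A regular buyer $i$ wins if and only if she passes both $(K-\lambda(h_i),V\setminus D_i)$ and $(K,V^\circ\setminus\{i\})$. Her prices are
> $$p_i=v^{K-\lambda(h_i)}(V\setminus D_i),\qquad b_i=v^K(V^\circ\setminus\{i\}).$$
> - Every other buyer gets the allocation and prices that she gets when Queue$(k_0,\infty,k_0)$ is run on all of $V$.
>
> Payments follow (1).

The intuition is that purchase prices are set as if the supply were $K-\ell$, while buy-back prices use the true supply $K$. A buyer is then rewarded only if her subtree holds more than $\ell$ high bids. Roughly $hK/\ell$ buyers can be in that position, and roughly $K$ sales can pay for them once $\ell$ is of order $h$. The queue only keeps the budget balanced on very deep networks.

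In the example of Section 3, every buyer is regular and $\lambda(h_i)=1$. The nine highest leaves win and pay $11$ each. The four neighbours have purchase prices $11,4,3,2$ and buy-back price $11$, so their rewards are $0,7,8,9$. Only the leaf with valuation $11$ is displaced. The welfare is $144$ and the revenue is $75$.

## 5 Properties of BBM

**Theorem 5.1.** *BBM allocates at most $K$ items. It has slack $\lambda(h)$ at every depth $h\le K/8$.*

*Proof.* Consider a profile of critical depth $h$.

If $h\le H$, then every buyer is regular and $V^\circ=V$. The second test gives $W\subseteq N^{opt}$. A buyer among the top $K-\lambda(h)$ passes both tests, because $h_i\le h$. The monotonicity of $\lambda$ extends this to profiles of smaller depth.

If $h>H$, choose $u$ with $|\mathcal P_u|=h$. Every regular buyer $i$ has $u\in\mathcal C_i$ and $|\mathcal P_i|\le H$. The numbers $|\mathcal P_i|$ of these buyers are distinct, so at most $H+1$ buyers are regular. Hence $|W|\le k_0+H+1\le K$. ∎

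**Theorem 5.2.** *BBM and every Queue$(k,m,c)$ are IR and IC.*

*Proof.* We first show that the following conditions suffice.

1. The prices $p_i$ and $b_i$ do not depend on $i$'s bid.
2. She wins when bidding above $\max\{p_i,b_i\}$ and loses when bidding below it.
3. When she invites more neighbours, $p_i$ does not rise and $b_i$ does not fall.

For fixed invitations, (1) gives her either $v_i-p_i$ or $(b_i-p_i)^+$. By condition 2, a truthful bid selects the larger, which is
$$(\max\{v_i,b_i\}-p_i)^+\ge0 .$$
By condition 3, inviting all neighbours maximises this quantity. So the mechanism is IR and IC.

Now let $i$ enlarge her invitation set. All existing invitation chains survive, and chains that avoid $i$ are unaffected. Since $V\setminus D_j$ consists of the buyers with a chain avoiding $j$, the following hold:

- $V\setminus D_i$ is unchanged, and $V$ can only grow;
- for each existing participant $j$, the set $V\setminus D_j$ can only grow and $\mathcal P_j$ can only shrink.

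Consequently $h_i$ cannot rise and $V^\circ$ can only grow.

*The queue.* A chain through $i$ to another buyer is longer than $i$'s shortest chain. So the set of buyers preceding $i$ does not depend on her action. If $i$ raises her bid or invites more neighbours, the tests of those buyers can only become harder.

The number of applicants preceding $i$ is therefore non-increasing in her bid and in her invitations. It follows that fewer than $c$ precede her when she bids above $o_i$, that at least $c$ do when she bids below it, and that $o_i$ cannot rise with more invitations. Conditions 1–3 follow.

*BBM.* Whether $i$ is regular does not depend on bids, so conditions 1 and 2 hold. While she is regular, condition 3 follows from the observations above and the monotonicity of $\lambda$. While she is not, it follows from the case of the queue.

More invitations can only change her from non-regular to regular. In that event $b_i$ starts from zero. Her price $p_i$ starts from at least $v^{k_0}(V\setminus D_i)$ and ends at no more than this, because $K-\lambda(h_i)\ge K-2H\ge k_0$. ∎

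**Theorem 5.3.** *BBM is WBB on every network. On a profile of critical depth $h\le K/8$, its revenue is at least $(K-\lambda(h))\,v^{K+1}(r_s)$.*

We account for the revenue one price level at a time. By (1), $R=\int_0^\infty\rho(z)\,dz$, where
$$
\rho(z)=|\{i\in W:p_i>z\}|-|\{i\notin W:p_i\le z<b_i\}| .
$$
Let $S_z$ be the set of participants bidding above $z$, and let $B_z=\{i:p_i\le z\}$. Then
$$\rho(z)\ge|W|-|B_z|.\tag{2}$$
The next lemma bounds the number of buyers with a low purchase price.

**Lemma 5.4.** *Suppose the critical depth is at most $h$ and $|S_z|\ge m>k\ge1$. Then at most $hm/(m-k+1)$ buyers satisfy $v^k(V\setminus D_i)\le z$.*

*Proof.* Put $\sigma=|S_z|$. Such a buyer has $|S_z\setminus D_i|\le k-1$, and so
$$|S_z\cap D_i|\ge\sigma-k+1\ge2.$$
She therefore has a critical child, which gives $|\mathcal P_i|\in\{0,\dots,h-1\}$. For each of these $h$ values the sets $D_i$ are disjoint, so the value is taken by at most $\sigma/(\sigma-k+1)$ such buyers. This ratio is non-increasing in $\sigma$. ∎

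*Proof of Theorem 5.3.* Let $h$ be the critical depth, and choose $u$ with $|\mathcal P_u|=h$. We show that $\rho(z)\ge0$ for every $z$. This is clear unless some buyer has $p_i\le z<b_i$, so assume that one does. She is regular, and $|S_z\cap V^\circ|\ge K$. Also $h\ge1$, since $p_i=b_i$ for all $i$ when $h=0$.

**Case 1: $h\le H$.** Let $\ell=\lambda(h)$. Theorem 5.1 gives $|W|\ge K-\ell$. Every buyer outside $\mathcal P_u$ has $h_i=h$, and hence $p_i=v^{K-\ell}(V\setminus D_i)$. By Lemma 5.4 with $m=K$ and by (2),
$$
\rho(z)\ge K-\ell-h-\frac{hK}{\ell+1}.
$$
If $\ell=h$, the right side is $K/(h+1)-2h$, which is non-negative by the definition of $\lambda$. If $\ell=2h$, it is at least $K/2-3h\ge0$.

**Case 2: $h>H$.** A regular buyer with no critical child in $V^\circ$ has $V^\circ\setminus\{i\}\subseteq V\setminus D_i$, and hence $b_i\le p_i$. So every rewarded buyer has $|\mathcal P_i|\le H-1$. As all of them lie in $\mathcal P_u$, there are at most $H$. In particular $H\ge1$ and $K\ge8$.

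The top $k_0$ participants all apply, so the queue has exactly $k_0$ winners. At most $H+1$ of them are regular.

Consider a queue winner $j$ whose queue price is at most $z$. Fewer than $k_0\le K/2$ members of $S_z$ lie outside $D_j$, so $D_j$ contains more than half of $S_z\cap V^\circ$. Any two such sets $D_j$ intersect, so they are nested. Each such $j$ has a critical child in $V^\circ$, so $|\mathcal P_j|\le H-1$. There are thus at most $H$ such winners.

Since $k_0\ge4H$, we obtain
$$\rho(z)\ge k_0-(H+1)-H-H\ge H-1\ge0 .$$

This proves WBB. Finally, let $h\le H$ and $z<v^{K+1}(r_s)$. Neighbours of the seller have no critical parents, so each $D_i$ contains at most one of them. At least $K$ bids above $z$ therefore lie outside $D_i$, and $B_z=\emptyset$. By (2), $\rho(z)\ge K-\lambda(h)$ for all these $z$. ∎

The revenue claimed for GIDM in [1] is $K\,v^{K+1}(r_s)$. A seller who knows a bound on the depth can keep this guarantee in full, although the displaced buyers need no longer be the lowest ones.

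**Theorem 5.5.** *Let $1\le h\le K/2$. On every profile of critical depth at most $h$, Queue$(K,K+2h,K)$ sells $\min\{K,|V|\}$ items, displaces at most $2h$ buyers, and earns at least $K\,v^{K+1}(r_s)$.*

*Proof.* Every member of $N^{opt}$ applies, and every applicant is among the top $K+2h$. So $|W|=|N^{opt}|$, and at most $2h$ winners lie outside $N^{opt}$. This proves the first two claims.

If $|S_z|<K+2h$, then no $b_i$ exceeds $z$, and $\rho(z)\ge0$. Otherwise Lemma 5.4 gives
$$|B_z|\le \frac{h(K+2h)}{2h+1}\le K,$$
so $\rho(z)\ge0$ by (2). For $z<v^{K+1}(r_s)$ we again have $B_z=\emptyset$, and so $\rho(z)\ge K$. ∎

## 6 Limits of Any Mechanism

Mechanisms in this section may be randomised. Every lower-bound network is a tree. A *branch* is a path of $h\ge1$ buyers, called *brokers*, that starts at a neighbour of the seller and has some leaves attached to its far end. A broker *cuts* by not inviting the buyers below her.

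We use two facts. First, under IR and WBB, the truthful utilities are non-negative and their sum is at most the welfare. The second fact measures what a broker gains from being able to cut.

**Lemma 6.1.** *Fix an IC and IR mechanism, a buyer $i$, the others' actions, and $0\le y_0\le y$. Suppose that $i$ wins with probability $\gamma$ by bidding $y_0$ with some invitation set, and with probability $\alpha$ by bidding $y$ and inviting all her neighbours. Let $U(v)$ be her truthful utility when her valuation is $v$. Then*
$$U(y)\ge\gamma(y-y_0),\qquad U(0)\ge\gamma(y-y_0)-\alpha y .$$
*If the mechanism is reward-free, then $U(0)\le0$.*

*Proof.* By IR at valuation $y_0$, the first action costs at most $\gamma y_0$. It is available at valuation $y$, which gives the first bound. The second action costs $\alpha y-U(y)$ and is available at valuation $0$, which gives the second bound. Lastly, $U(0)$ is minus her payment. ∎

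**Theorem 6.2.** *If an IC, IR and WBB mechanism has slack $\ell$ at depth $h\ge1$, then*
$$\ell>\frac{hK}{4K+3h}\ge\frac{\min\{h,K\}}7 .$$

*Proof.* Let $\varepsilon>0$ be small. We first exclude $\ell=0$, as in [3]. Take $K$ buyers of valuation $2$. One of them is behind a broker of valuation $0$, and the others are neighbours of the seller.

If $\ell=0$, each of the $K$ buyers would win with bid $\varepsilon$, so each has utility at least $2-\varepsilon$. The broker would win by cutting and bidding $\varepsilon$, and would lose by inviting and bidding $1$. By Lemma 6.1 her utility is at least $1-\varepsilon$. The utilities then sum to more than $2K$, a contradiction.

Now let $\ell\ge1$, and put $k=K-\ell$, $w=2\ell$ and $F=\lfloor k/w\rfloor$. We claim that $Fh\le2K$. This is immediate if $F=0$ or $Fh<w$, so assume otherwise.

Take $F$ branches with $w$ leaves each, and $k-Fw$ further neighbours of the seller. The leaves and these neighbours, $k$ buyers in all, have valuation $1+\varepsilon$. A uniformly random set $M$ of $w-1$ brokers has valuation $1$, and the other brokers have valuation $0$.

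If any broker cuts and bids $\varepsilon$, at most $(k-w)+(w-1)=k-1$ other positive bids remain, so she wins surely. By Lemma 6.1, each broker in $M$ has utility at least $1-\varepsilon$. Each other broker $i$ has utility at least $1-\varepsilon-\alpha_i$, where $\alpha_i$ is her probability of winning if she bids $1$ and invites everyone.

Choose $i$ uniformly among the brokers outside $M$. Then $M\cup\{i\}$ is a uniformly random set of $w$ brokers, and $i$ is uniform within it. When these brokers all bid $1$, the $k$ higher bidders win surely and only $\ell$ items remain. Hence $\mathbb E[\alpha_i]\le\ell/w=1/2$.

Summing the utilities gives $Fh(1/2-\varepsilon)\le K(1+\varepsilon)$, and the claim follows as $\varepsilon\to0$. Since $F>(K-3\ell)/(2\ell)$, we get $h(K-3\ell)<4K\ell$, which is the stated bound. ∎

Together with Theorem 5.1 and the trivial slack $K$, this shows that BBM is optimal within a constant factor at every depth. For $h=1$ and $K\ge8$, its slack of one is exactly optimal.

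We next show that rewards are essential. The following lower bound applies in particular to DNA-MU-R and MUDAN.

**Theorem 6.3.** *Let $h\ge1$, and let $\ell^*$ be the least slack at depth $h$ of an IC, IR and reward-free mechanism, which may depend on $h$. Then*
$$\sqrt{2hK}-3h<\ell^*\le\sqrt{2hK}.$$

*Proof.* **Upper bound.** Let $\ell=\lfloor\sqrt{2hK}\rfloor$. We may assume $\ell<K$. Run Queue$(K-\ell,\infty,K)$. The top $K-\ell$ participants apply, so it suffices to show that there are at most $K$ applicants.

Suppose not, and list the $K+1$ highest applicants by rank. For $1\le t\le\ell+1$, the one in position $K-\ell+t$ is outranked by $K-\ell+t-1$ applicants. At most $K-\ell-1$ of these lie outside her subtree. She therefore has at least $t$ critical children among the first $K$ applicants.

Each of those $K$ applicants has at most $h$ critical parents, so $(\ell+1)(\ell+2)/2\le hK$. This contradicts $\ell+1>\sqrt{2hK}$.

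**Lower bound.** Suppose that slack $\ell$ is achieved. Put $k=K-\ell$ and $G=\lfloor\ell/h\rfloor+1$, and suppose first that
$$\sum_{g=1}^G\big((g-1)h+1\big)\le k.\tag{3}$$

Take $G$ branches, where branch $g$ has $(g-1)h+1$ leaves. Add neighbours of the seller until these and the leaves number $k$, and give all $k$ valuation $1$. Number the brokers $1,\dots,Gh$ branch by branch, going from the far end of each branch towards the seller. Broker $t$ has valuation $\varepsilon^{2t}$, where $0<\varepsilon<1/(Gh)$.

Let broker $t$, in branch $g$, cut and bid $\varepsilon^{2t+1}$. She is outranked only by $k-(g-1)h-1$ buyers of valuation $1$ and by the $(g-1)h$ brokers of earlier branches. So she wins surely.

Lemma 6.1 with $y=\varepsilon^{2t}$ and $U(0)\le0$ shows that she wins with probability at least $1-\varepsilon$ in the truthful profile. Hence $k+Gh(1-\varepsilon)\le K$. This forces $Gh\le\ell$, contrary to the choice of $G$.

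So (3) fails, that is, $G\big((G-1)h+2\big)>2(K-\ell)$. Since $(G-1)h\le\ell$,
$$2hK<(\ell+h)(\ell+2)+2h\ell\le(\ell+3h)^2 .\qquad ∎$$

A mechanism might hope to evade these bounds by occasionally displacing a very high bidder. Our last theorem limits what it can gain.

**Theorem 6.4.** *Let $h,m\ge1$ be integers with $4m^2\le K$. For an IC, IR and WBB mechanism, let $L$ be the worst expected welfare loss over trees of critical depth at most $h$ with valuations in $\{0,1,2,3\}$.*

1. *If $m\le h/24$, then $L\ge m/6$.*
2. *If the mechanism is reward-free, then $L\ge m/3$.*

*Proof.* Let $F=\lfloor K/(2m)\rfloor\ge2m$. The seller has $K-2mF$ neighbours of valuation $3$, and $F+m-1$ labelled branches. A complete branch has $2m$ leaves of valuation $3$. Each branch is of one of three kinds:

- *plain*: it is complete and all its brokers have valuation $0$;
- *marked at $j$*: it is like a plain branch, except that its $j$-th broker has valuation $2$;
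- *cut at $j$*: it ends at its $j$-th broker, who has valuation $1$, and the earlier brokers have valuation $0$.

Let $\mathcal D(a,b,c)$ choose uniformly which $a$ branches are plain, which $b$ are marked and which $c$ are cut. The positions $j$ are independent and uniform in $\{1,\dots,h\}$. Draw a profile from $\mathcal D(F-m+1,m-1,m-1)$, and choose $i$ uniformly among the brokers of its plain branches.

Suppose $i$ bids $2$ and invites everyone. The resulting profile has law $\mathcal D(F-m,m,m-1)$, and given this profile, $i$ is uniform among the $m$ brokers bidding $2$. There are $K$ bids of $3$, so each win by one of these brokers loses a unit of welfare. Her winning probability $\alpha$ thus satisfies $\mathbb E[\alpha]\le L/m$.

Suppose instead that $i$ cuts and bids $1$. The resulting profile has law $\mathcal D(F-m,m-1,m)$, and given this profile, $i$ is uniform among the $m$ brokers bidding $1$. There are only $K-1$ positive bids, so each of these brokers who loses costs a unit of welfare. Her winning probability $\gamma$ thus satisfies $\mathbb E[\gamma]\ge1-L/m$.

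By Lemma 6.1 with $y_0=1$ and $y=2$, her expected utility is at least $1-3L/m$. For a reward-free mechanism this is at most zero, which proves part 2.

The plain branches contain $(F-m+1)h\ge Kh/(4m)$ brokers, whose utilities sum to at most $3K$. Hence $1-3L/m\le12m/h$, which is at most $1/2$ when $m\le h/24$. This proves part 1. ∎

In these profiles the optimal welfare is at most $3K$, and each displaced buyer accounts for a loss of at most $3$. For $24\le h\le\sqrt K$, take $m=\lfloor h/24\rfloor$. Every IC, IR and WBB mechanism then displaces $\Omega(h)$ buyers in expectation on some profile, and has welfare ratio $1-\Omega(h/K)$. BBM matches both bounds.

At depth one and for $K\ge8$, BBM has welfare ratio at least $1-1/K$. By part 2 with $m=\lfloor\sqrt K/2\rfloor$, every IC, IR and reward-free mechanism loses a fraction $\Omega(1/\sqrt K)$.

## 7 Conclusions

We have determined, up to a constant factor, how many of the highest bidders a truthful, deficit-free diffusion auction can promise to serve. With rewards it gives up $\Theta(\min\{h,K\})$ of them. Without rewards it gives up about $\sqrt{2hK}$ when $1\le h=o(K)$. The difference arises because one sale forgone removes the reward claims of many buyers, while an item given as compensation satisfies only one.

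Several questions remain. For fixed $h$ and large $K$, our bounds place the optimal slack between $h/4$ and $h$, and the exact value is open for $h\ge2$. For $h$ much larger than $\sqrt K$, our bounds on slack are tight up to a constant, but those on welfare are not known to be. We have also assumed unit demand and have not considered collusion or false identities.
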